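# The exact range of pointwise variation inequalities for the Mann-type iteration of $L^2$- and $L^\infty$-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mann-type algorithms converge in norm to minimum-norm solutions of variational inequalities and fixed point problems, but at no uniform rate. We bound how often their iterates can change at individual points. Let $S$ be a mapping of $L^2(\mu)$ that has a fixed point $u$ and is nonexpansive for both the $L^2$ and the $L^\infty$ norm. Let $x^1=0$ and $x^{k+1}=\frac{k}{k+1}Sx^k$. We prove that the number of jumps larger than $\lambda$ in the scalar sequence $\{x^k(\xi)\}$ has integral at most $512\|u\|_2^2/\lambda^2$. For $1\le p,r<\infty$, the $L^p$ norm of the pointwise $r$-variation is bounded by a constant times $\|u\|_p$, for all such $S$, if and only if $2<p\le r$. We also determine the weak-type range. This is a nonlinear counterpart of Bourgain's variational ergodic theorem, whose original case $p=2$ turns out to fail for every finite $r$. If the $L^\infty$ hypothesis is replaced by order preservation, which suffices for linear mappings, then the number of jumps has no uniform tail bound at all. The jump inequality extends, under corresponding sup-norm conditions, to two inertial extragradient algorithms for a monotone Lipschitz variational inequality and the fixed point problem of a strict pseudocontraction.

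## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and two mappings $A,T:H\to H$. The variational inequality problem is to
$$\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge 0\quad\forall y\in C. \tag{VIP}$$
We write $\mathrm{VI}(C,A)$ for its solution set and $\Gamma=\mathrm{VI}(C,A)\cap\operatorname{Fix}(T)$ for the set of solutions that are also fixed by $T$.

Tan, Fan and Qin [22] combined inertia with the subgradient extragradient method [7] and with Tseng's method [23] in order to find a point of $\Gamma$. One of their four algorithms is
$$\left\{\begin{aligned}&s^k=x^k+\delta_k(x^k-x^{k-1}),\qquad y^k=P_C(s^k-\gamma_kAs^k),\\&z^k=y^k-\gamma_k(Ay^k-As^k),\qquad x^{k+1}=(1-\theta_k-\eta_k)z^k+\eta_kTz^k.\end{aligned}\right.\tag{iMTEGM}$$
For monotone Lipschitz $A$ and demicontractive $T$ with $I-T$ demiclosed, they proved strong convergence to the minimum-norm point of $\Gamma$. Their experiments, in $\mathbb R^n$ and in $L^2([0,1])$, run this algorithm with $\theta_k=1/(k+1)$ and $\eta_k=(1-\theta_k)/2$. If inertia and the variational inequality are removed and the method starts at the origin, what remains is the Mann-type iteration
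$$x^1=0,\qquad x^{k+1}=\frac{k}{k+1}\,Sx^k, \tag{MI}$$
with $S=(I+T)/2$. This is Halpern's iteration [8] anchored at $0$.

No uniform rate of convergence is possible here. For $Sx=(1-c)x+cu$ with $c$ small, the iterates stay near $0$ for as long as we like. Kohlenbach [11] obtained uniform bounds of metastable type for the norm. Norm estimates, however, do not control the values $x^k(\xi)$ when $H=L^2(X,\mu)$. These values can diverge even for affine nonexpansive $S$ [6]. We therefore ask: *how often can the individual coordinates of the iterates change, independently of the problem and of its dimension?*

For a real sequence $a=\{a_k\}$, let $N_\lambda(a)$ be the supremum of the integers $N$ for which there are indices $k_1<l_1\le k_2<l_2\le\dots\le k_N<l_N$ with $|a_{l_i}-a_{k_i}|>\lambda$ for all $i$. Let
$$V_r(a)=\sup_{k_0<\dots<k_m}\Big(\sum_{i=1}^m|a_{k_i}-a_{k_{i-1}}|^r\Big)^{1/r}.$$
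For a sequence of functions, $N_\lambda$ and $V_r$ are evaluated at each point $\xi$.

In the linear case the question has a classical answer. If $Sx=U(x+f)-f$ with $U$ linear, then $u=-f$ is a fixed point and $x^k+f=\frac1k\sum_{j<k}U^jf$. When $U$ comes from a measure-preserving transformation, Bourgain [3] proved that $\|V_r\|_2\le C_r\|f\|_2$ for $r>2$. Jones, Kaufman, Rosenblatt and Wierdl [9] extended this to $1<p<\infty$ and proved jump inequalities. Le Merdy and Xu [13] obtained the variation inequality for all positive linear contractions of $L^p$. The recent dilation-free proof of Akcoglu's maximal theorem [26] also concerns linear operators.

The nonlinear theory is much less complete. Krengel [12] showed that the Cesàro means of an orbit can diverge pointwise for an order-preserving mapping that is nonexpansive in every $L^p$. Wittmann [24] proved almost everywhere convergence of other recursively defined averages for order-preserving mappings under $L^1$ and $L^\infty$ conditions; see also [19]. We know of no published pointwise jump or variation inequality for (MI) with nonlinear $S$.

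Call $S:L^2(\mu)\to L^2(\mu)$ *doubly nonexpansive* if $\|Sx-Sy\|_q\le\|x-y\|_q$ for $q=2$ and $q=\infty$. We say that $V_r$ has *strong type $p$*, respectively *weak type $p$*, if
$$\|V_r\|_p\le C_{p,r}\|u\|_p,\qquad\text{respectively}\qquad \sup_{\alpha>0}\alpha^p\mu\{V_r>\alpha\}\le C_{p,r}\|u\|_p^p,$$
holds for the sequence (MI), for every measure space, every doubly nonexpansive $S$ and every $u\in\operatorname{Fix}(S)$.

**Theorem 1.1.**

1. *If $S$ is doubly nonexpansive and $u\in\operatorname{Fix}(S)$, then the sequence (MI) satisfies*
$$\lambda^2\int N_\lambda\,d\mu\le512\,\|u\|_2^2\qquad\forall\lambda>0.$$
2. *Let $1\le p,r<\infty$. Then $V_r$ has strong type $p$ if and only if $2<p\le r$. It has weak type $p$ if and only if $2\le p\le r$ and $r>2$. All the counterexamples can be chosen order-preserving.*
3. *For every integer $M\ge1$ and every $\alpha>0$, there are a finite probability space $(X,\nu)$ and an order-preserving nonexpansive mapping of $L^2(\nu)$, with a unique fixed point of norm one, for which (MI) satisfies $\nu\{N_{1/2}\ge M\}>1-\alpha$.*

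Part 1 requires no linearity, order structure or $L^1$ bound. In $\mathbb R^n$ it bounds the number of $\lambda$-changes, summed over all coordinates and all time, independently of $n$. Part 2 shows that the nonlinear range is strictly smaller than the linear range $p>1$, $r>2$. Part 3 shows that the theorem of Le Merdy and Xu has no nonlinear analogue in $L^2$. Theorem 3.2 carries the jump inequality over to two inertial extragradient algorithms.

The upper bounds come from following the regularization path backwards, starting at the solution, through a chain of variational inequalities with a friction term. The failure at $p=2$ is proved by linear programming duality and Ramsey's theorem.

Section 2 collects the tools. Section 3 proves the upper bounds, and Section 4 shows that their range is exact. Section 5 contains closing remarks.

## 2 Preliminaries

It costs nothing to work with a general second norm. Fix a nonempty closed convex set $Q=-Q\subset H$, and let $\sigma(x)=\sup_{q\in Q}\langle q,x\rangle\in[0,\infty]$. The *standard case* is
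$$H=L^2(\mu),\qquad Q=\{x\in H:\|x\|_\infty\le1\},\qquad\sigma(x)=\|x\|_1.$$

**Definition 2.1.** A mapping $S:H\to H$ is called

- *$Q$-nonexpansive* if $x-y\in\varepsilon Q$ implies $Sx-Sy\in\varepsilon Q$, for every $\varepsilon>0$;
- *$\beta$-strictly pseudocontractive*, where $0\le\beta<1$, if for all $x,y$
$$\langle(I-S)x-(I-S)y,\,x-y\rangle\ge\tfrac{1-\beta}2\|(I-S)x-(I-S)y\|^2.$$

**Definition 2.2.** For a sequence $x=\{x^k\}$ in $H$, put
$$L_\varepsilon(x)=\sup_m\ \inf\Big\{\sum_{k<m}\sigma(y^{k+1}-y^k):\ y^k-x^k\in\varepsilon Q\text{ for }k\le m\Big\},\qquad J(x)=\sup_{\varepsilon>0}\sqrt{\varepsilon L_\varepsilon(x)}.$$

The quantity $L_\varepsilon$ is a form of truncated variation [16]. Measuring jumps by splitting a sequence into a bounded part and a part of finite length is an idea of Pisier and Xu [20], developed in [18].

**Lemma 2.1** ([25]). *Let $S$ be nonexpansive with $\operatorname{Fix}(S)\neq\emptyset$. If $z^1=f$ and $z^{k+1}=(f+kSz^k)/(k+1)$, then $z^k\to P_{\operatorname{Fix}(S)}f$ in norm.*

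**Lemma 2.2** (Minty's theorem and the sum theorem; see [1]). *If $G:H\to H$ is monotone and continuous and $g$ is proper, convex and lower semicontinuous, then $0\in y+Gy+\partial g(y)$ has a unique solution.*

**Lemma 2.3.**

1. *If $\pi$ is a nondecreasing map of indices, then $J(\{x^{\pi(k)}\})\le J(x)$.*
2. *$J(x+x')\le J(x)+J(x')$. The same holds for a countable sum with finitely many nonzero terms at each index.*
3. *For $d=\{d^k\}_{k\ge1}$ and $d^0=0$, we have $J(d)^2\le\sum_{k\ge1}\|d^k\|\,\|d^k-d^{k-1}\|$.*

*Proof.* Part 1 follows from the subadditivity of $\sigma$.

For part 2, convexity of $Q$ gives $L_{\varepsilon_1+\varepsilon_2}(x+x')\le L_{\varepsilon_1}(x)+L_{\varepsilon_2}(x')$. Take $a>J(x)$ and $a'>J(x')$, and divide $\varepsilon$ in the ratio $a:a'$. This gives $\varepsilon L_\varepsilon(x+x')\le(a+a')^2$. The countable version follows because $J$ is a supremum over finite sections.

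For part 3 we use the play operator of hysteresis theory. Put $y^0=0$ and $y^k=d^k-P_{\varepsilon Q}(d^k-y^{k-1})$. The increment $\Delta^k=y^k-y^{k-1}$ is normal to $\varepsilon Q$ at the point $d^k-y^k$. Hence
$$\varepsilon\sigma(\Delta^k)=\langle d^k-y^k,\Delta^k\rangle,\qquad\|\Delta^k\|=\operatorname{dist}(d^k-y^{k-1},\varepsilon Q)\le\|d^k-d^{k-1}\|.$$
Now sum over $k\le m$ and use $\sum_{k\le m}\langle y^k,\Delta^k\rangle\ge\frac12\|y^m\|^2\ge0$. ∎

**Lemma 2.4.** *In the standard case, every sequence $x$ satisfies*
$$\lambda^2\int N_\lambda\,d\mu\le8J(x)^2,\qquad\alpha^2\mu\{V_r>\alpha\}\le\frac{16(r-1)}{r-2}J(x)^2\quad(r>2).$$

*Proof.* If $\|y^k-x^k\|_\infty\le\lambda/4$ for all $k\le m$, then each $\lambda$-jump of $\{x^k(\xi)\}_{k\le m}$ contributes at least $\lambda/2$ to $\sum_{k<m}|y^{k+1}(\xi)-y^k(\xi)|$. Integrating and letting $m\to\infty$ gives $\frac\lambda2\int N_\lambda\,d\mu\le L_{\lambda/4}(x)$. This proves the first inequality.

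The layer-cake formula gives
$$V_r^r\le r\int_0^\infty\lambda^{r-1}N_\lambda\,d\lambda. \tag{2.1}$$
Where $N_\alpha=0$, the integral stops at $\alpha$. Therefore
$$\mu\{V_r>\alpha\}\le\int N_\alpha\,d\mu+\frac r{\alpha^r}\int_0^\alpha\lambda^{r-1}\int N_\lambda\,d\mu\,d\lambda\le\frac{8J(x)^2}{\alpha^2}\Big(1+\frac r{r-2}\Big).\qquad∎$$

## 3 Main results

### 3.1 The Mann-type iteration

In this subsection we assume the following condition.

**(C1)** The mapping $S:H\to H$ is nonexpansive and $Q$-nonexpansive, and $u$ is a fixed point of $S$.

Put $R=\|u\|$ and $G=I-S$, so that $G$ is monotone. For $k\ge0$ let $q^k$ be Browder's approximant [4], defined by $q^k+kGq^k=0$. Monotonicity gives $\langle q^k,u-q^k\rangle\ge0$, and so $\|q^k\|\le R$.

The next lemma is the key to the upper bounds. Its auxiliary problems have the form of the incremental problems for dry friction [17].

**Lemma 3.1.** *Under (C1), $J(\{q^k\})^2\le R^2/2$.*

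*Proof.* Fix $\varepsilon>0$ and $m\ge1$, and put $y^{m+1}=u$. For $k=m,m-1,\dots,0$, use Lemma 2.2 to choose $y^k$ with
$$0\in y^k+kGy^k+\varepsilon\,\partial\sigma(y^k-y^{k+1}).$$
Write $\Delta^k=y^k-y^{k+1}$. The inclusion says that there is $r^k$ with
$$y^k+kGy^k+r^k=0,\qquad r^k\in\varepsilon Q,\qquad\langle r^k,\Delta^k\rangle=\varepsilon\sigma(\Delta^k). \tag{3.1}$$

The points $y^k$ and $q^k$ are the fixed points of the contractions $y\mapsto(kSy-r^k)/(k+1)$ and $y\mapsto kSy/(k+1)$. Iterate both from the same point. Since $Q$ is convex and symmetric and $S$ is $Q$-nonexpansive, the difference of the two iterations stays in $\varepsilon Q$. As $Q$ is closed, $y^k-q^k\in\varepsilon Q$.

For $k<m$, monotonicity, (3.1) and $\langle r^{k+1},\Delta^k\rangle\le\varepsilon\sigma(\Delta^k)$ give
$$\begin{aligned}0&\le k(k+1)\langle Gy^k-Gy^{k+1},\Delta^k\rangle\\&=-(k+1)\langle y^k+r^k,\Delta^k\rangle+k\langle y^{k+1}+r^{k+1},\Delta^k\rangle\\&\le-\langle y^k,\Delta^k\rangle-\varepsilon\sigma(\Delta^k)-k\|\Delta^k\|^2.\end{aligned}$$
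For $k=m$ we have $0\le m\langle Gy^m-Gu,\Delta^m\rangle=-\langle y^m,\Delta^m\rangle-\varepsilon\sigma(\Delta^m)$. In both cases
$$\varepsilon\sigma(\Delta^k)\le-\langle y^k,\Delta^k\rangle\le\tfrac12\big(\|y^{k+1}\|^2-\|y^k\|^2\big).$$
Summation gives $\varepsilon\sum_{k\le m}\sigma(\Delta^k)\le R^2/2$. ∎

**Lemma 3.2.** *Assume (C1) and let $\{x^k\}$ be generated by (MI). Put $W_k=\sum_{i=1}^{k-1}\frac{i+1}i\|x^{i+1}\|^2$. Then, for $k,h\ge1$,*
$$k\|x^k-u\|^2+W_k\le kR^2, \tag{3.2}$$
$$k(k+h)\|x^{k+h}-x^k\|^2\le h\,(W_{k+h}-W_k-W_h), \tag{3.3}$$
$$\|x^{k+1}-x^k\|\le\frac{2R}{k+1},\qquad\|x^k-Sx^k\|\le\frac{4R}{k+1}. \tag{3.4}$$

*Proof.* Put $g_k=W_{k+1}-W_k$. We use $Sx^k=\frac{k+1}kx^{k+1}$ and the identity
$$\|ax-by\|^2=ab\|x-y\|^2+(a-b)(a\|x\|^2-b\|y\|^2).$$
The inequality $\|Sx^k-u\|\le\|x^k-u\|$ becomes
$$(k+1)\|x^{k+1}-u\|^2+g_k-R^2\le k\|x^k-u\|^2,$$
and (3.2) follows by summation.

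Let $D_k$ be the left side of (3.3). The inequality $\|Sx^k-Sx^{k+h}\|\le\|x^k-x^{k+h}\|$ becomes $D_{k+1}\le D_k+h(g_{k+h}-g_k)$. Since $D_1=hg_h$, summation gives (3.3).

For $h=1$, (3.3) reads $\|x^{k+1}-x^k\|\le\|Sx^k\|/(k+1)$. Also $\|Sx^k\|\le2R$ by (3.2), and $Sx^k-x^{k+1}=Sx^k/(k+1)$. This proves (3.4). ∎

The residual bound in (3.4) is known with a better constant [15]. What we need is the estimate (3.3) at all lags $h$.

**Theorem 3.1.** *Under (C1), the sequence $x$ generated by (MI) satisfies $J(x)\le8\|u\|$.*

*Proof.* We use the splitting into long and short variations familiar from [3, 9], together with the Rademacher–Menshov decomposition. For $l\ge0$, let $[k]_l$ be obtained from $k$ by keeping its leading $l+1$ binary digits and setting the others to zero. Then
$$x^k=q^{[k]_0-1}+\big(x^{[k]_0}-q^{[k]_0-1}\big)+\sum_{l\ge1}d_l^k,\qquad d_l^k=x^{[k]_l}-x^{[k]_{l-1}}, \tag{3.5}$$
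and $d_l^k=0$ when $k<2^l$.

**Claim 1.** *With $\rho_k=\|x^k-q^{k-1}\|$, we have $\sum_{n\ge0}\rho_{2^n}^2\le R^2$.*

Put $b_k=\|q^k-q^{k-1}\|$. Monotonicity of $G$ gives $\langle kq^{k-1}-(k-1)q^k,\,q^k-q^{k-1}\rangle\ge0$. This is equivalent to $(2k-1)b_k^2\le\|q^k\|^2-\|q^{k-1}\|^2$. Hence $\sum_k(2k-1)b_k^2\le R^2$.

Since $(k+1)q^k=kSq^k$, we have $(k+1)\rho_{k+1}\le k\rho_k+kb_k$, and $\rho_1=0$. By the Cauchy–Schwarz inequality, $\rho_N^2\le N^{-1}\sum_{k<N}k^2b_k^2$. Summing over $N=2^n$ gives
$$\sum_n\rho_{2^n}^2\le\sum_k\frac{2k^2}{k+1}b_k^2\le\sum_k(2k-1)b_k^2\le R^2.$$

**Claim 2.** *$J(d_l)^2\le(l+2)2^{-l}R^2$.*

Put $\omega_n=2^{-n}W_{2^n}$. By (3.2), $0\le\omega_n\le R^2$. Let $n\ge l$, $N=2^n$ and $h=2^{n-l}$. Summing (3.3) over $k=N,N+h,\dots,2N-h$ gives
$$\sum_k\|x^{k+h}-x^k\|^2\le\frac h{N^2}\Big(W_{2N}-W_N-\frac NhW_h\Big)=2^{-l}\big[(\omega_{n+1}-\omega_n)+(\omega_{n+1}-\omega_{n-l})\big].$$
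The sum of the right side over $n\ge l$ telescopes and is at most $(l+2)2^{-l}R^2$.

On the consecutive intervals of length $h$ in $[N,2N)$, the sequence $d_l$ is alternately zero and equal to one of these increments, starting with zero. No increment is used twice. The claim now follows from Lemma 2.3(3).

**Claim 3.** *$J(x)\le8R$.*

By Lemmas 3.1 and 2.3(1), the first term in (3.5) has $J\le R/\sqrt2$. By Claim 1 and Lemma 2.3(1) and (3), the second has $J^2\le2\sum_n\rho_{2^n}^2\le2R^2$. For the remaining terms,
$$\Big(\sum_{l\ge1}\sqrt{(l+2)2^{-l}}\Big)^2\le\sum_{l\ge1}2^{-l/2}\ \sum_{l\ge1}(l+2)2^{-l/2}=16+11\sqrt2<32.$$
Lemma 2.3(2) gives $J(x)\le(\frac12+1+4)\sqrt2\,R\le8R$. ∎

**Corollary 3.1.** *Theorem 1.1(1) holds. Moreover, $V_r$ has weak type $2$ for $r>2$ and strong type $p$ for $2<p\le r$.*

*Proof.* The first two assertions follow from Theorem 3.1 and Lemma 2.4.

For the third, fix $\lambda>0$ and let $f$ be the truncation of $u$ to $[-\lambda/4,\lambda/4]$. Let $z$ be the sequence of Lemma 2.1 with this anchor $f$. By induction, $\|z^k-x^k\|_\infty\le\lambda/4$, so $N_\lambda(x)\le N_{\lambda/2}(z)$. The sequence $z-f$ is (MI) for the mapping $S(\cdot+f)-f$, which fixes $u-f$. Theorem 1.1(1) therefore gives
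$$\lambda^2\int N_\lambda(x)\,d\mu\le2048\,\|u-f\|_2^2\le2048\int_{\{|u|>\lambda/4\}}|u|^2\,d\mu.$$
Inserting this into (2.1), we obtain for $p>2$
$$\|V_p\|_p^p\le2048\,p\int|u|^2\int_0^{4|u|}\lambda^{p-3}\,d\lambda\,d\mu=\frac{128\,p\,4^p}{p-2}\|u\|_p^p.$$
Finally, $V_r\le V_p$ for $r\ge p$. ∎

### 3.2 The inertial Mann-type extragradient algorithms

We return to the common solution problem under the following conditions.

**(C2)** $A$ is monotone and Lipschitz continuous, and $T$ is $\beta$-strictly pseudocontractive.

**(C3)** $\Gamma\neq\emptyset$.

**(C4)** For some $\tau>0$, the mappings $P_C$, $I-\tau A$ and $I-\tau(I-T)$ are $Q$-nonexpansive.

**(C5)** $\zeta_k\ge0$ and $\sum_kk^2\zeta_k^2<\infty$.

**Remark 3.1.** In the standard case, (C4) is satisfied by box constraints and by matrices that have a nonnegative diagonal and are diagonally dominant by rows. It is also satisfied by the operators $Ax=\max\{x,0\}$ and $(Tx)(t)=t\int_0^1x$ tested in [22]. The choice $\zeta_k=(k+1)^{-2}$ made there satisfies (C5).

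The operator $F=A+I-T$ is monotone and $L$-Lipschitz for some $L>0$. Unlike [22], we evaluate $T$ inside the extragradient step.

> **Algorithms 3.1 and 3.2.**
>
> **Initialization.** Choose $\delta\ge0$, $\phi\in(0,1)$, $\gamma\in(0,\phi/L]$ and $x^0,x^1\in H$.
>
> **Step 1.** Put $s^k=x^k+\delta_k(x^k-x^{k-1})$, where $\delta_k=\min\{\delta,\zeta_k/\|x^k-x^{k-1}\|\}$ if $x^k\ne x^{k-1}$, and $\delta_k=\delta$ otherwise.
>
> **Step 2.** Put $y^k=P_C(s^k-\gamma Fs^k)$.
>
> **Step 3, Algorithm 3.1 (subgradient extragradient).** Put $z^k=P_{H_k}(s^k-\gamma Fy^k)$, where $H_k=\{x:\langle s^k-\gamma Fs^k-y^k,x-y^k\rangle\le0\}$.
>
> **Step 3, Algorithm 3.2 (Tseng).** Put $z^k=y^k-\gamma(Fy^k-Fs^k)$.
>
> **Step 4.** Put $x^{k+1}=\frac k{k+1}z^k$.

**Theorem 3.2.** *Assume (C2)–(C5). Let $u=P_\Gamma0$ and $E=\|u\|+\|x^1\|+(\sum_kk^2\zeta_k^2)^{1/2}$. The sequence generated by either algorithm converges to $u$ in norm and satisfies $J(x)\le C_\phi E$, where $C_\phi$ depends only on $\phi$. In the standard case, therefore,*
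$$\lambda^2\int N_\lambda\,d\mu\le8C_\phi^2E^2,\qquad\alpha^2\mu\{V_r>\alpha\}\le\frac{16(r-1)}{r-2}C_\phi^2E^2\quad(r>2).$$

*Proof.* We write $\lesssim$ for inequalities whose constants depend only on $\phi$. Let $\mathcal N_C$ be the normal cone operator of $C$. Put $B=\gamma F+\mathcal N_C$, and let $S=(I+B)^{-1}$ be its resolvent, which is nonexpansive.

**Claim 1.** *$\operatorname{Fix}(S)=\Gamma$, and $S$ is $Q$-nonexpansive.*

We have $\operatorname{Fix}(S)=\mathrm{VI}(C,F)\supset\Gamma$. Let $x\in\mathrm{VI}(C,F)$ and $v\in\Gamma$. Then $\langle Fx,x-v\rangle\le0$, while $\langle Ax,x-v\rangle\ge\langle Av,x-v\rangle\ge0$. Hence $\frac{1-\beta}2\|x-Tx\|^2\le\langle x-Tx,x-v\rangle\le0$. So $Tx=x$ and $Fx=Ax$, which gives $x\in\Gamma$.

For small $t>0$, the point $Sx$ is the fixed point of the contraction
$$v\mapsto P_C\Big(tx+(1-t)\big(I-\tfrac{t\gamma}{1-t}F\big)v\Big).$$
If $t\gamma/(1-t)\le\tau/2$, then $I-\frac{t\gamma}{1-t}F$ is a convex combination of $I$, $I-\tau A$ and $I-\tau(I-T)$. It is therefore $Q$-nonexpansive. When $x-x'\in\varepsilon Q$, iterating the two contractions from a common point shows that $Sx-Sx'\in\varepsilon Q$.

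Now let $\tilde x$ be the sequence (MI) for $S$. Put
$$d^k=x^k-\tilde x^k,\qquad a_k=k\|d^k\|,\qquad e_k=\|s^k-y^k\|,\qquad c=(1-\phi^2)/2.$$

**Claim 2.** *$a_{k+1}^2+ck^2e_k^2\le(a_k+k\zeta_k)^2+16\|u\|^2/c$.*

Both algorithms take hybrid proximal extragradient steps in the sense of [21]:
$$s^k-z^k\in By^k,\qquad\|z^k-y^k\|\le\gamma\|Fs^k-Fy^k\|\le\phi e_k. \tag{3.6}$$
Indeed, $n^k=s^k-\gamma Fs^k-y^k$ belongs to $\mathcal N_C(y^k)$, and in both algorithms $s^k-z^k=\gamma Fy^k+tn^k$ for some $t\ge0$. For Algorithm 3.1, the norm bound follows from $y^k=P_{H_k}(s^k-\gamma Fs^k)$.

Put $v=S\tilde x^k$ and $g=\tilde x^k-v\in Bv$. Expanding the squares and using the monotonicity of $B$, we get
$$\begin{aligned}\|s^k-\tilde x^k\|^2-\|z^k-v\|^2&=\|s^k-y^k-g\|^2-\|z^k-y^k\|^2+2\langle s^k-z^k-g,\,y^k-v\rangle\\&\ge(1-\phi^2)e_k^2-2e_k\|g\|\ \ge\ ce_k^2-\|g\|^2/c.\end{aligned}$$
We have $(k+1)d^{k+1}=k(z^k-v)$ and $\|s^k-x^k\|\le\zeta_k$. Also $k\|g\|\le4\|u\|$ by (3.4). Multiplying by $k^2$ proves the claim.

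**Claim 3.** *$\|d^k\|\lesssim E/\sqrt k$ and $\sum_{k\le n}k^2e_k^2\lesssim nE^2$.*

Let $m_n=\max_{k\le n+1}a_k$. Sum Claim 2 and use $\sum_{k\le n}k\zeta_k\le E\sqrt n$. For $0\le j\le n$ this gives
$$a_{j+1}^2+c\sum_{k\le j}k^2e_k^2\lesssim E\sqrt n\,m_n+nE^2.$$
Taking the maximum over $j$ shows that $m_n\lesssim E\sqrt n$, and both estimates follow.

**Claim 4.** *$J(d)\lesssim E$.*

By (3.2) and Claim 3, $\|x^k\|\lesssim E$. By (3.6),
$$\|x^{k+1}-x^k\|\le\|x^{k+1}\|/k+2e_k+\zeta_k.$$
Together with (3.4), this gives $\|d^{k+1}-d^k\|\lesssim e_k+E/k$. Claim 3 and the Cauchy–Schwarz inequality give $\sum_{N\le k<2N}e_k\lesssim E$. Hence
$$\sum_{N\le k<2N}\|d^{k+1}\|\,\|d^{k+1}-d^k\|\lesssim E^2/\sqrt N.$$
Sum over $N=2^n$ and apply Lemma 2.3(3) to obtain the claim.

Theorem 3.1 now gives $J(x)\le J(\tilde x)+J(d)\lesssim E$. Norm convergence follows from Lemma 2.1 and Claim 3, and the pointwise bounds follow from Lemma 2.4. ∎

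**Remark 3.2.** The restriction $\gamma\le\phi/L$ is used only in (3.6). If $L$ is unknown, one may test $\gamma\|Fs^k-Fy^k\|\le\phi\|s^k-y^k\|$ and, on failure, halve $\gamma$ and restart. There are finitely many restarts, and the bounds hold for each run.

## 4 Examples and sharpness

All our examples come from one construction. A *word* is a finite sequence of integers. Let $\Omega$ be a finite set of words $w=(w_0,\dots,w_n)$ with $w_0=0$, containing the zero word $\mathbf 0$. Write
$$w\succeq_tv\quad\text{if}\quad w_t-w_s\ge v_t-v_s\ \text{ for all }s\le t.$$
Let $\mathcal M_t$ be the cone of functions $\Phi:\Omega\to\mathbb R$ such that $\Phi(\mathbf 0)=0$ and $\Phi(w)\ge\Phi(v)$ whenever $w\succeq_tv$. Such a function depends only on $w_0,\dots,w_t$. Call a finite measure $\mu$ on $\Omega$ *admissible* if
$$\int(w_n-w_t)\,\Phi(w)\,d\mu(w)\ge0\qquad\text{for all }1\le t\le n\text{ and }\Phi\in\mathcal M_t. \tag{4.1}$$

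**Lemma 4.1.** *Let $\mu$ be admissible, let $X=\operatorname{supp}\mu\setminus\{\mathbf 0\}$ be nonempty, and let $\eta>0$. There is an order-preserving, doubly nonexpansive mapping $S$ of $L^2(X,\mu)$, with the unique fixed point $u(w)=-w_n$, for which (MI) satisfies*
$$|x^{k_t}(w)-(w_t-w_n)|<\eta\qquad(w\in X,\ 0\le t\le n)$$
*at some indices $k_n<k_{n-1}<\dots<k_0$.*

*Proof.* Extend every function on $X$ by $x(\mathbf 0)=0$. Put $Y_t(w)=w_t$, $f=Y_n$ and
$$K_t=\Big\{x:\ x(w)-x(v)\le\max_{s\le t}(w_s-v_s)\ \text{ for all }w,v\in X\cup\{\mathbf 0\}\Big\}.$$
These are closed convex sets with $\{0\}=K_0\subset K_1\subset\dots\subset K_n$ and $Y_t\in K_t$.

If $x\in K_t$ and $w\succeq_tv$, then $x(w)-x(v)\le w_t-v_t$. Thus $\Phi=Y_t-x$ is $\succeq_t$-monotone on $X\cup\{\mathbf 0\}$. It extends to an element of $\mathcal M_t$: at $w\in\Omega$, take the largest of $\min\Phi$ and the values $\Phi(v)$ with $w\succeq_tv$. Now (4.1) gives $\langle f-Y_t,Y_t-x\rangle\ge0$. Hence $Y_t=P_{K_t}f$ for $t\ge1$, and this also holds for $t=0$.

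Next we show that $P=P_{K_t}$ satisfies
$$x\le x'+c\ \Longrightarrow\ Px\le Px'+c\qquad\text{for every constant }c\ge0. \tag{4.2}$$
Put $e=(Px-Px'-c)^+$. Both $Px-e=Px\wedge(Px'+c)$ and $Px'+e=(Px-c)\vee Px'$ belong to $K_t$. Adding the two projection inequalities gives $\langle x'+c-x,e\rangle+\|e\|^2\le0$, so $e=0$. Property (4.2) implies order preservation and $L^\infty$-nonexpansiveness, and it passes to convex combinations.

Put $S_n=I$ and $k_n=1$. For $t=n-1,\dots,0$, put $S_t=(1-c_t)S_{t+1}+c_tP_{K_t}$ with $c_t\in(0,1)$. A strict convex combination of nonexpansive mappings with a common fixed point fixes exactly their common fixed points. Thus $\operatorname{Fix}(S_t)=K_t$.

Consider the sequence $z^k$ of Lemma 2.1 for $S_t$ with anchor $f$. Each $z^k$ depends continuously on $c_t$. For small $c_t$, the inequalities $\|z^{k_s}-Y_s\|_\infty<\eta$ for $s>t$, already obtained for $S_{t+1}$, therefore persist. Since $z^k\to Y_t$ and $X$ is finite, we can then choose $k_t>k_{t+1}$ with $\|z^{k_t}-Y_t\|_\infty<\eta$. Finally, put $S=S_0(\cdot+f)-f$. ∎

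### 4.1 The weak-type range

In each example $\Omega$ consists of the listed words and $\mathbf 0$, and we apply Lemma 4.1 with small $\eta$.

**Example 4.1** ($p<2$). Let $n=M+1$. For $1\le j\le M$, let $e^j$ be the word with $1$ in position $j$ and $0$ elsewhere, and give it mass $1$. Give the word $g=(0,1,\dots,M,2M)$ mass $1/M$. For $t\le M$ the integral in (4.1) equals $\frac{2M-t}M\Phi(g)-\Phi(e^t)$. This is nonnegative because $g\succeq_te^t$ and $g\succeq_t\mathbf 0$.

We obtain $\mu\{V_r>1/2\}\ge M$, whereas $\|u\|_p^p=2^pM^{p-1}$. So weak type $p$ fails for $p<2$.

**Example 4.2** ($r<p$). Let $n=2M$ and $o=(0,1,0,1,\dots,0)$. For $1\le j\le M$, let $g^j$ equal $0$ before position $2j-1$, equal $1$ at that position, and equal $2$ afterwards. Take the uniform probability on these $M+1$ words. The integral in (4.1) vanishes for even $t$. For $t=2j-1$ it equals $(\Phi(g^j)-\Phi(o))/(M+1)$, which is nonnegative because $g^j\succeq_to$.

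We obtain $\|u\|_\infty=2$, while $N_{1/2}\ge2M$ and $V_r>\frac12(2M)^{1/r}$ on a set of probability $1/(M+1)$. So weak type $p$ fails for $r<p$. The example also shows that the tail $\mu\{N_\lambda\ge M\}=O(1/M)$ is optimal even for bounded data. For linear ergodic averages of bounded functions, this tail is exponential [10].

**Example 4.3** ($p=r=2$). The law of $n$ steps of the simple random walk is admissible, with equality in (4.1). Here $\|u\|_2^2=n$. The $2$-variation of the first $n$ steps satisfies $V_2^2/(2n\log\log n)\to1$ almost surely [14]. Taking $\eta=1/n$, we see that $V_2$ does not have weak type $2$.

Together with Corollary 3.1, these examples prove the weak-type assertion of Theorem 1.1(2). They also prove the strong-type assertion except when $p=2$.

### 4.2 Failure of strong type 2

For a real sequence put $\Lambda_M=\sup\{\lambda>0:N_\lambda\ge M\}$, with $\sup\emptyset=0$. This is the largest amplitude at which the sequence makes $M$ jumps, and $V_r\ge M^{1/r}\Lambda_M$. By Theorem 1.1(1), the weak $L^2$ norm of $\Lambda_M$ is $O(\|u\|_2/\sqrt M)$. Its $L^2$ norm, however, admits no uniform decay.

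**Theorem 4.1.** *For every $M\ge1$ and $c\in(0,1)$, there are a finite set $X$, a measure $\mu$ on $X$ and an order-preserving, doubly nonexpansive mapping of $L^2(\mu)$, with a unique fixed point $u\neq0$, for which (MI) satisfies $\|\Lambda_M\|_2>c\|u\|_2$.*

*Proof.* Let $\kappa=c^{-2}>1$. The quantity $\Lambda_M$ is invariant under reversal and translation of a word. It changes by at most $2\eta$ under an $\eta$-perturbation, and it does not increase on passing to a subsequence. By Lemma 4.1, it therefore suffices to find an admissible measure with $\kappa\int\Lambda_M(w)^2\,d\mu>\int w_n^2\,d\mu$. (Then $u\ne0$, since otherwise every $x^k$ would vanish.) Suppose that no such measure exists.

Claim 1 below is analogous to the duality between martingale inequalities and pathwise inequalities [2]. Claim 2 uses Ramsey's theorem in the way that it is used to construct spreading models [5].

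**Claim 1.** *For every $\Omega$ there are $\Phi_t\in\mathcal M_t$ such that*
$$\sum_{t=1}^n(w_n-w_t)\Phi_t(w)\le w_n^2-\kappa\Lambda_M(w)^2\qquad\forall w\in\Omega. \tag{4.3}$$

Each $\mathcal M_t$ is a polyhedral cone and hence finitely generated. Admissibility is therefore a finite system of homogeneous linear inequalities in $\mu\ge0$. By our supposition, this system implies $\int(w_n^2-\kappa\Lambda_M^2)\,d\mu\ge0$. Farkas' lemma gives (4.3).

**Claim 2.** *There is a real function $\Phi$ on all words $v=(v_0,\dots,v_m)$, $m\ge1$, which is invariant under adding a constant to all letters and has the following properties.*

- **(P1)** *$\Phi$ vanishes on constant words. If $v,v'$ have the same length and $v_m-v_k\ge v'_m-v'_k$ for all $k$, then $\Phi(v)\ge\Phi(v')$.*
- **(P2)** *Repeating a letter in any position but the last does not change $\Phi$.*
- **(P3)** *For every word $v$ and every integer $f$,*
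$$\sum_{k=1}^m(f-v_k)\,\Phi(v_0,\dots,v_k)\le(f-v_0)^2-\kappa\Lambda_M(v)^2.$$

It suffices to treat words with $v_0=0$. Fix an integer $B\ge1$, and call $v$ *short* if $m\le B$ and $\max_k|v_k|\le B$. Apply Claim 1 to the set $\Omega$ of all words $(0,w_1,\dots,w_n)$ with letters in $[-4B,4B]$, where $n$ will be large.

Let $Z=\{z_1<\dots<z_{B+1}\}\subset\{1,\dots,n\}$ and $z_0=0$. For short $v$, let $v^Z\in\Omega$ equal $v_k$ on $[z_k,z_{k+1})$ for $k<m$, and equal $v_m$ from $z_m$ on. Define
$$\Phi^Z(v)=\sum_{z_m\le t<z_{m+1}}\Phi_t(v^Z).$$
This function satisfies (P1) on short words. It also satisfies (P3) for $|f|\le4B$. To see this, apply (4.3) to the word that agrees with $v^Z$ before $z_{m+1}$ and equals $f$ from there on. The terms with $t<z_1$ and those with $t\ge z_{m+1}$ vanish.

Let $a=\max_k|v_k|>0$. Consider the word $w$ that jumps from $0$ to $2a$ at $z_m$ and to $4a$ at $z_{m+1}$. Then $w\succeq_tv^Z$ for $z_m\le t<z_{m+1}$, so (4.3) gives $2a\,\Phi^Z(v)\le16a^2$. The word $-w$ gives the corresponding lower bound. Thus
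$$|\Phi^Z(v)|\le8\max_k|v_k|. \tag{4.4}$$

The vector $\Phi^Z$, indexed by the short words, therefore lies in a cube that depends only on $B$. Divide this cube into finitely many cells of side at most $1/B$, and colour $Z$ by the cell containing $\Phi^Z$. If $n$ is large, Ramsey's theorem provides a set $Z^*=\{z_1<\dots<z_{B+2}\}$ whose subsets of size $B+1$ all have the same colour. Put $Z=Z^*\setminus\{z_{B+2}\}$.

Suppose that the short word $v'$ arises from $v$ by repeating $v_k$, where $k<m$. Then $\Phi^Z(v')=\Phi^{Z'}(v)$ with $Z'=Z^*\setminus\{z_{k+1}\}$. Hence $|\Phi^Z(v')-\Phi^Z(v)|\le1/B$.

Let $B\to\infty$. By (4.4), a diagonal subsequence of these functions converges on every word. The limit satisfies (P1)–(P3).

For $h\ge1$, the *zigzag of height $h$* is the sequence $0,1,\dots,h,h-1,\dots,0,1,\dots$. By the value of $\Phi$ at a step we mean its value on the initial segment that ends with that step.

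**Claim 3.** *There is a nondecreasing sequence $\psi(j)\ge0$, independent of $h$, with the following property. On the zigzag of height $h$, the value of $\Phi$ is $-\psi(j)$ at the $j$th step of every descent, and $\psi(j)$ at the $j$th step of every ascent except the first.*

We first derive a deletion rule. Suppose that a block of letters stands between letters $a$ and $a'$, that all its values lie between $a$ and $a'$, and that $a'$ is not in the last position. By (P1), $\Phi$ lies between its values on the two words obtained by overwriting the block with copies of $a$ or with copies of $a'$. By (P2), both values equal that of the word with the block deleted. So deleting the block does not change $\Phi$.

Prefix an arbitrary integer $b$ to the zigzag. By the deletion rule, the values of $\Phi$ at the $j$th step of an ascent other than the first, and at the $j$th step of a descent, are
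$$U_b(j)=\Phi(b,0,h,0,1,\dots,j),\qquad D_b(j)=\Phi(b,0,h,h-1,\dots,h-j).$$
Apply (P3) to $m$ periods, divide by $m$ and let $m\to\infty$. For every integer $f$ we get
$$f\sum_{j=1}^h\big(U_b(j)+D_b(j)\big)\le\sum_{j=1}^h\big(jU_b(j)+(h-j)D_b(j)\big).$$
It follows that
$$\sum_{j=1}^h\big(U_b(j)+D_b(j)\big)=0. \tag{4.5}$$
By (P1), every term in (4.5) is nonincreasing in $b$. Since the sum is constant, every term is independent of $b$. By (P2), the choice $b=0$ gives the values on the original zigzag.

For $b\ge h$, deletion gives $U_b(j)=\Phi(b,0,1,\dots,j)$. The common value is thus
$$\psi(j):=\lim_{b\to\infty}\Phi(b,0,1,\dots,j),$$
which does not depend on $h$. For $b\le0$, deletion and translation give $D_b(j)=\Phi(b-h,0,-1,\dots,-j)$. Letting $b\to-\infty$ shows that this value does not depend on $h$ either. As (4.5) holds for every $h$, we conclude that $D_b(j)=-\psi(j)$.

Comparing $(b,0,1,\dots,j+1)$ with $(b,0,0,1,\dots,j)$ shows that $\psi$ is nondecreasing. Finally, $\psi(1)=\Phi(1,0,1)\ge0$ by (P1).

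**Claim 4.** *$\kappa\le1$.*

Put $\chi(j)=\Phi(0,1,\dots,j)$. By (P1) and (P2), $\chi$ is nondecreasing and $\chi\ge\psi$. Apply (P3) to $(0,1,\dots,h)$ with $f=h$ to get $\sum_{j\le h}(h-j)\chi(j)\le h^2$. Letting $h\to\infty$ gives $\chi\le2$. Hence $\psi(j)$ converges to some $\ell\in[0,2]$.

Now apply (P3) with $f=0$ to $M$ periods of the zigzag, for which $\Lambda_M=h$. By Claim 3,
$$\kappa h^2\le\sum_{j=1}^hj\chi(j)+(M-1)\sum_{j=1}^hj\psi(j)-M\sum_{j=1}^h(h-j)\psi(j).$$
Dividing by $h^2$ and letting $h\to\infty$, we obtain
$$\kappa\le1+(M-1)\frac\ell2-M\frac\ell2\le1.$$
This contradicts $\kappa>1$ and proves the theorem. ∎

*Completion of the proof of Theorem 1.1.* Take $c=1/2$ in Theorem 4.1. Then $\|V_r\|_2>\frac12M^{1/r}\|u\|_2$, and $M$ is arbitrary. So strong type $2$ fails for every finite $r$, which completes part 2.

For part 3, use the same example. Let $\rho=\Lambda_M$ where $\Lambda_M>0$, and let $\rho$ be a small positive constant elsewhere. Put
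$$d\nu=\frac{\rho^2}{\|\rho\|_2^2}\,d\mu,\qquad Ux=\frac{\|\rho\|_2}{\|u\|_2}\cdot\frac x\rho.$$
Then $\nu$ is a probability measure, and $U$ is an order isomorphism with $\|Ux\|_{L^2(\nu)}=\|x\|_{L^2(\mu)}/\|u\|_2$. The mapping $USU^{-1}$ is therefore order-preserving and nonexpansive on $L^2(\nu)$, and its unique fixed point has norm one. Its sequence (MI) is $\{Ux^k\}$.

On the set $\{\Lambda_M>0\}$, the corresponding amplitude of $\{Ux^k\}$ equals $\|\rho\|_2/\|u\|_2>1/2$, so $N_{1/2}\ge M$ there. If the small constant is small enough, this set has $\nu$-measure greater than $1-\alpha$. ∎

## 5 Final remarks

For doubly nonexpansive mappings, we proved a dimension-free jump inequality for (MI) and found the exact strong-type and weak-type ranges of its pointwise variation. The jump inequality and the weak type $2$ estimate also hold for two inertial extragradient algorithms under (C2)–(C5). Order preservation cannot replace the sup-norm hypothesis.

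The results have three limitations. They concern the weight $\theta_k=1/(k+1)$. Theorem 3.2 assumes that $T$ is strictly pseudocontractive, which is stronger than the demicontractivity in [22]. The examples of Theorem 4.1 are obtained nonconstructively, and we do not know how their dimension must grow with $M$.
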